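# Leaky Contexts: When Small Saliency Implies Contextual Reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual reliability, the features that a predictor may use change from one input to the next. One can enforce this by masking the spurious features, or by keeping their partial derivatives small. When the spurious set is fixed, integration turns the second requirement into the first. When it varies, this argument fails, because removing a feature can change the context. We ask what small saliency still guarantees.

Suppose that at most $k$ of $d$ features are annotated at each input, and that the others have total saliency at most $\delta$. We assume nothing about the number, shape or frequency of the contexts. For every continuously differentiable predictor, we construct a continuous soft mask with at most $k$ open gates whose error is arbitrarily close to $(k+1)\delta$. This constant is optimal. A homological argument then shows that any important feature can be switched on by setting $k-1$ others, whatever the remaining features are.

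For $\beta$-smooth targets with $\beta>1$, we deduce sharp worst-context guarantees. With $m$ annotations, the optimal masking error is of order $(\log m/m)^{\beta/k}+\delta$ for $k\ge2$. With the annotation map and $n$ labels, the optimal squared error is of order $n^{-2\beta/(2\beta+k)}+\delta^2$. Neither depends on $d$. All of these statements fail for predictors that are only Lipschitz.

## 1 Introduction

Ghosal et al. [1] observed that a feature can be spurious in one situation and essential in another. A car should usually disregard the speed of the next lane, but not near a crosswalk. Their method, Explicit Non-spurious feature Prediction (ENP), learns from annotations which features matter at each input and perturbs or erases the rest. They also mention an older way of using such annotations, which is to penalize the gradient along the unannotated features [2]. They set it aside because saliency is known to be fragile.

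Contexts give a further reason to doubt the gradient penalty. A small derivative says that a feature is unimportant *here*, while masking moves the input a long way. As we erase a road marking, the crosswalk disappears, and the annotation that justified the erasure no longer applies. Moreover, a penalty makes derivatives small but seldom zero. It is conceivable that these leaks add up over many features and contexts, or that a very rare context hides a large error.

We therefore ask: *does small saliency outside an arbitrary, input-dependent annotation imply anything about masking, or about rare contexts?*

We show that it does whenever the predictor has a continuous gradient. Our method is to *fade* the spurious features, consulting the context again at every instant. At most $k$ features are held back at any moment, so after time $k+1$ all but $k$ have disappeared (Theorem 4.1).

Fading is continuous, so it also constrains the topology of the predictor's sublevel sets. From this we prove that a context in which a feature matters can always be triggered through a short list of features (Theorem 4.2). Consequently, a feature that matters a lot somewhere must be annotated often, and two predictors that agree on average must agree everywhere (Theorem 5.1). These inequalities determine the annotation cost and the label cost of worst-context reliability (Theorems 5.2 and 5.3). The leak enters every bound linearly, with no factor depending on the dimension.

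## 2 Related Works

**Contextual reliability and saliency.** The analysis in [1] treats linear predictors and two Gaussian contexts, and its finite-sample part assumes ground-truth annotations. Soft masks are a standard tool for explanation [3]. The closest precedent for fading is Guided Integrated Gradients [4], whose path repeatedly moves the features with the smallest partial derivatives. That path is designed to reduce noise in attributions. We use a continuous version of the idea to prove sparsity and topological statements.

**Locally low-dimensional regression.** Rates for one fixed set of relevant features are known [5, 6]. The closest result for varying sets is due to Kohler, Krzyżak and Langer [7]. For $K_2$ polytopal regions with $K_1$ faces each, they bound the average squared error by a multiple of $(\log n)^3\,2^{K_1}K_2\,n^{-2\beta/(2\beta+k)}$ in fixed dimension. Tree methods have been analysed on partitions into boxes [8, 9]. These models allow abrupt transitions and do not use annotations, so they are not special cases of ours. However, they need a simple partition, and they control only the average error. Our bounds hold on every context of an arbitrary partition, with approximate sparsity.

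**Rigidity of sparse derivatives.** Lachapelle et al. [10] show that a $C^2$ function which depends locally on one block of variables is additive. This is the case $k=1$, $\delta=0$. In the Boolean setting, Nisan and Szegedy [11] show that every relevant variable of a low-degree function has large influence. Theorems 4.2 and 5.1(a) are continuous analogues of that fact. Their proof follows the familiar idea of choosing a maximal monomial, with persistent homology [12] in place of polynomial coefficients. Our passage from an interpolation inequality to a linear estimator is the duality used by Donoho [13].

## 3 The Setting of Leaky Contexts

**Preliminaries.** Inputs lie in $Q=[0,1]^d$. An *annotation map* is a measurable assignment of a set $\mathcal N(x)\subseteq[d]$ with $|\mathcal N(x)|\le k$ to each input, where $k\ge1$. The *$S$-fiber* through $x$ is the set of inputs that agree with $x$ outside $S$. A $\{j\}$-fiber is called a *$j$-line*. The *importance* of feature $j$ for a predictor $f$ is

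$$a_j=\max\{|f(x)-f(y)|:\ x,y\text{ lie on a common $j$-line}\}.$$

**Leak.** A predictor $f\in C^1(Q)$ *follows $\mathcal N$ with leak $\delta$* if

$$\sum_{j\notin\mathcal N(x)}|\partial_jf(x)|\le\delta\qquad\text{for almost every }x.\tag{1}$$

By continuity, this implies

$$\min_{|S|\le k}\ \sum_{j\notin S}|\partial_jf(x)|\le\delta\qquad\text{for every }x.\tag{2}$$

Exact contextual invariance corresponds to $\delta=0$. That case is too narrow for real-analytic models, such as networks with sigmoid or GELU units. Each of their partial derivatives vanishes either identically or almost nowhere, so $\delta=0$ would force a single global set of $k$ features.

**Smoothness and data.** Section 4 needs only (2). Section 5 also uses the following assumptions.

For $\gamma>0$, put $r=\lceil\gamma\rceil-1$. For $u:[0,1]\to\mathbb R$, let $\|u\|_{C^\gamma}$ be the largest of $\|u\|_\infty,\dots,\|u^{(r)}\|_\infty$ and the $(\gamma-r)$-Hölder constant of $u^{(r)}$. Fix $\beta>1$ and $\delta\in[0,1]$. The class $\mathcal F(\mathcal N)$ consists of the $f\in C^1(Q)$ that satisfy (1) and have $C^\beta$ norm at most $1$ on every axis-parallel line. It is convex and symmetric.

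Training inputs are drawn independently from a law $\mathsf P$ with a density. We assume that any set of at most $k$ features has conditional density at least $\kappa>0$ given the others. Features may therefore be dependent. We write $\|\cdot\|_2$ for the norm of $L^2(\mathsf P)$. Constants $c,C>0$ depend only on $k,\beta,\kappa$.

### 3.1 The Need for a Continuous Gradient

Consider the ReLU-type predictor

$$f(x)=\Big(\min_jx_j-\tfrac12\Big)_+ ,$$

and annotate the smallest feature of each input. Then $f$ is Lipschitz and satisfies (1) with $k=1$ and $\delta=0$. Yet erasing any one feature of $(1,\dots,1)$ changes the prediction by $1/2$. Every $S\ne[d]$ has a fiber on which $f$ vanishes. Under uniform inputs, distinguishing $f$ from $-f$ takes on the order of $2^d$ labels. Thus all the guarantees below fail without differentiability.

## 4 How to Mask When the Context Keeps Changing?

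### 4.1 Fading Spurious Features

Fix a baseline $b\in Q$, such as the zero vector. A vector of *gates* $G\in[0,1]^d$ replaces $x$ by $b+G\circ(x-b)$, where $\circ$ is the entrywise product. A gate is *open* if it is nonzero. Given $\delta'>\delta$, we construct gates in two steps.

**Step one: Soften the annotations.** By (2), the relatively open sets

$$U_S=\Big\{x\in Q:\sum_{j\notin S}|\partial_jf(x)|<\delta'\Big\},\qquad|S|\le k,$$

cover $Q$. Choose a Lipschitz partition of unity $(\chi_S)$ with $\chi_S=0$ outside $U_S$. Define the *spuriousness* of feature $j$ as $w_j=\sum_{S\not\ni j}\chi_S$.

**Step two: Close each gate at a rate equal to its current spuriousness.** Starting from $\theta(0)=0$, solve

$$\dot\theta=w(y),\qquad y=b+G_t(x)\circ(x-b),\qquad G_t(x)=(1-\theta(t))_+ .\tag{3}$$

**Theorem 4.1 (soft masks with $k$ gates).** *Let $f\in C^1(Q)$ satisfy (2), and let $\delta'>\delta$. The gates $G_t(x)$ are continuous in $(t,x)$, and $G_{k+1}(x)$ has at most $k$ open gates. For all $x$ and $t\ge0$,*

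$$\big|f\big(b+G_t(x)\circ(x-b)\big)-f(x)\big|\le t\delta'.$$

*No choice of at most $k$ open gates can guarantee an error smaller than $(k+1)\delta$ for all such $f$.*

The gates that stay open need not belong to $\mathcal N(x)$. A feature that only identifies the context can have zero saliency at $x$, and still be retained because it becomes salient during fading.

### 4.2 Important Features Have Short Cues

One might expect that reaching a context where feature $j$ matters could require setting many features, or a different few from each starting point. The next result excludes both possibilities.

**Theorem 4.2 (short cues).** *Let $f\in C^1(Q)$ satisfy (2). For every feature $j$ there is a set $S\ni j$ with $|S|\le k$ such that every $S$-fiber contains a $j$-line on which $f$ varies by at least*

$$3^{1-k}a_j-2(k+1)\delta .$$

The theorem uses no bound on the gradient or on its modulus of continuity. This is the main difficulty, since a local argument would accumulate error each time a path crosses into a new context.

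We instead measure the interaction of a set of features by how long a relative homology class survives in the sublevel sets of $f$. Fading shows that interactions among more than $k$ features are short-lived. Exact sequences then show that a maximal long-lived interaction is present in every parallel fiber. Proofs are in Appendix A.

## 5 Analysing the Two Stages of ENP

We now turn to statistical consequences. Proofs are in Appendix B.

**Rare contexts cannot hide large effects.** Let $p_j=\mathsf P(j\in\mathcal N(X))$ be the frequency with which feature $j$ is annotated.

**Theorem 5.1 (averages control the worst context).** *For every annotation map $\mathcal N$ and all $f,\hat f\in\mathcal F(\mathcal N)$:*

*(a) $a_j\le C\big(p_j^{\beta/k}+\delta\big)$ for every feature $j$;*

*(b) $\|\hat f-f\|_\infty\le C\big(\|\hat f-f\|_2^{2\beta/(2\beta+k)}+\delta\big)$.*

By (b), any training method that stays in the class and achieves small average error is reliable in every context. Suppose instead that $\hat f$ follows a different annotation map, such as an imperfectly learned one. Taking the union of the two maps gives (b) with $2k$ in place of $k$.

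**The annotation cost does not depend on the dimension.** The first stage of ENP observes pairs $(X_i,\mathcal N(X_i))$ for $i\le m$ and returns a feature predictor $g:Q\to2^{[d]}$. We measure the largest effect of the features that it discards:

$$\mathrm{Mask}(f,g)=\sup\{|f(x)-f(y)|:\ x,y\in Q,\ y_j=x_j\text{ for all }j\in g(x)\}.$$

Keeping every feature makes this zero, so the lower bound must limit $|g(x)|$.

**Theorem 5.2 (annotation cost).** *For $m\ge2$, the predictor $g\equiv\bigcup_{i\le m}\mathcal N(X_i)$ keeps at most $km$ features. For every $\mathcal N$ and $f\in\mathcal F(\mathcal N)$, it satisfies*

$$\mathbb E\,\mathrm{Mask}(f,g)\le C\Big[\Big(\frac{\log m}{m}\Big)^{\beta/k}+\delta\Big].$$

*Conversely, let $k\ge2$, $m\ge m_0(k)$ and $d\ge m^4$, and let $\mathsf P$ be uniform. For every learning rule with $|g(x)|\le\sqrt d$, there are $\mathcal N$ and $f\in\mathcal F(\mathcal N)$ for which the reverse inequality holds with $c$ in place of $C$.*

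Thus a feature that was never annotated in a sample of moderate size is safe to discard even in contexts that the sample missed.

**The label cost does not depend on the contexts.** As in the finite-sample analysis of [1], we give the second stage the true annotation map. It also knows $\mathsf P,\beta,\delta$. It observes $n$ independent pairs $(X_i,Y_i)$ with $Y_i=f(X_i)+\xi_i$, where $\mathbb E[\xi_i\mid X_i]=0$ and $\mathbb E[\xi_i^2\mid X_i]\le1$.

**Theorem 5.3 (worst-context estimation error).** *For every annotation map $\mathcal N$, there is an estimator $\hat f$, linear in the labels, such that*

$$\sup_{f\in\mathcal F(\mathcal N)}\ \sup_{x\in Q}\ \mathbb E\big(\hat f(x)-f(x)\big)^2\le C\big(n^{-2\beta/(2\beta+k)}+\delta^2\big).$$

*For uniform inputs, standard Gaussian noise, $\mathcal N\equiv[k]$ and $d\ge\max(k,8\log n)$, no estimator improves on this by more than a constant factor.*

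Integrating over $x$ bounds the expected excess squared loss on any context, and under any test distribution of inputs. In this sense no arrangement of contexts is harder than a single context. By comparison, a model fitted separately to each context receives no data at all on a sufficiently rare one.

## 6 Conclusion

For differentiable predictors, small saliency outside a short annotation implies sparse soft masks, short cues and sharp worst-context rates. The conclusions degrade linearly with the leak and do not depend on the number of features or contexts.

Several limitations remain. Hard gating, including that of the Gaussian example in [1], lies outside our class, and Section 3.1 shows that some such restriction is necessary. Our constants are at least exponential in $k$, and the estimator of Theorem 5.3 is not claimed to be efficient. We also analyse the two stages separately: the mask of Theorem 5.2 is safe, but it does not recover the annotation map that Theorem 5.3 uses. The joint trade-off between annotations and labels under leakage is left open.

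## A Omitted proofs for Section 4

### A.1 Proof for Theorem 4.1

The weights of step one satisfy, at every point,

$$0\le w_j\le1,\qquad\sum_j(1-w_j)=\sum_S\chi_S|S|\le k,\qquad\sum_jw_j|\partial_jf|\le\delta'.$$

For $\theta\ge0$, the right side of (3) is bounded, nonnegative and Lipschitz in $(\theta,x)$. The solution therefore exists for all $t\ge0$ and is continuous in $(t,x)$. The path $y(t)$ is Lipschitz, with $|\dot y_j|\le w_j(y)$ for almost every $t$. Hence $|\frac d{dt}f(y(t))|\le\delta'$, which gives the error bound.

Integrating the middle inequality gives $\sum_j(t-\theta_j(t))\le kt$, and every term is nonnegative. At $t=k+1$, an open gate has $\theta_j<1$ and contributes more than $k$. So there are at most $k$ open gates.

For sharpness, take $d=k+1$, $b=0$, $x=(1,\dots,1)$ and

$$f(y)=-\frac{(k+1)\delta}{L}\log\sum_{j=1}^{k+1}e^{-Ly_j}.$$

The partial derivatives are nonnegative and sum to $(k+1)\delta$. The smallest is at most $\delta$, so (2) holds. If any gate is closed, then $f\le0$ at the masked input. On the other hand, $f(x)\to(k+1)\delta$ as $L\to\infty$. ∎

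### A.2 Proof for Theorem 4.2

We use singular homology with coefficients in a field. For $X\subseteq Q$, write $X^t=X\cap\{f<t\}$. For $A\subseteq X$, define the *lifetime* $\lambda(X,A)$ as the infimum of all $\eta\ge0$ such that the inclusion-induced map

$$H_*(X^t,A^t)\longrightarrow H_*(X^{t+\eta},A^{t+\eta})$$

is zero for every $t$. We first record three standard properties.

**Lemma A.1 (rules for lifetimes).** *Let all the sets below be unions of faces of one box in $Q$.*

*(i) If $A\subseteq B\subseteq X$, then each of $\lambda(X,A)$, $\lambda(X,B)$ and $\lambda(B,A)$ is at most the sum of the other two.*

*(ii) If $X=A\cup F_1\cup\dots\cup F_N$ and $F_i\cap F_{i'}\subseteq A$ for $i\ne i'$, then $\lambda(X,A)=\max_i\lambda(F_i,F_i\cap A)$.*

*(iii) Let $\Phi_s:X\to X$ be a homotopy from the identity to a map into $A$. If $\Phi_s(A)\subseteq A$ and $f\circ\Phi_s\le f+\eta$ for all $s$, then $\lambda(X,A)\le\eta$.*

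*Proof.* (i) Take three consecutive terms $U^t\to V^t\to W^t$ in the long exact sequence of the triple. These maps commute with increasing $t$. Suppose that shifts by $\eta_U$ and $\eta_W$ annihilate $U$ and $W$. After a shift by $\eta_W$, any class in $V$ maps to zero in $W$, and so comes from $U$. A further shift by $\eta_U$ annihilates it. Each of the three pairs occurs as the middle term.

(ii) A relatively open subset of a box has a triangulation in which its intersections with the faces are subcomplexes. By excision, the inclusions induce an isomorphism

$$\bigoplus_iH_*\big(F_i^t,(F_i\cap A)^t\big)\cong H_*(X^t,A^t).$$

Since it is induced by inclusions, it commutes with increasing $t$.

(iii) The inclusion $(X^t,A^t)\to(X^{t+\eta},A^{t+\eta})$ is homotopic, through maps of pairs, to a map with image in $A^{t+\eta}$. ∎

We now prove the theorem. Fix $j$. Let $a_j(S,x)$ be the largest variation of $f$ on a $j$-line inside the $S$-fiber through $x$. This is continuous in $x$. Put

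$$\eta=\max_{S\ni j,\ |S|\le k}\ \min_xa_j(S,x).$$

We must show that $a_j\le3^{k-1}\big(\eta+2(k+1)\delta\big)$.

*Cells.* An *$S$-cell* is a box $B$ spanned by a base vertex $b$ and an opposite vertex that differs from $b$ exactly on $S$. Define

$$\partial^-B=\{y\in B:\ y_i=b_i\text{ for some }i\in S\},\qquad\lambda(B)=\lambda(B,\partial^-B).$$

For $1\le s\le k$, let $M_s$ be the supremum of $\lambda(B)$ over all $S$-cells with $j\in S$ and $|S|=s$, with any base vertex. Set $M_s=0$ if there are no such cells.

*One-dimensional cells detect importance.* Suppose $a_j>0$. Choose $b,v$ on a $j$-line with $f(b)-f(v)=a_j$. Let $B$ be the segment between them, with base $b$. Whenever $f(v)<t\le t'\le f(b)$, the set $(\partial^-B)^{t'}$ is empty. So the point $v\in B^t$ gives a class in degree zero that is still nonzero at level $t'$. Hence

$$a_j\le M_1.\tag{4}$$

*Every cell has a short-lived translate.* Let $B$ be an $S$-cell with base $b$, where $j\in S$ and $|S|=s\le k$. Choose $x$ with $a_j(S,x)\le\eta$. Let $B'$ be the translate of $B$ with base $b'=(b_S,x_{S^c})$. Sliding coordinate $j$ to $b_j$ deforms $B'$ into $\partial^-B'$. It preserves $\partial^-B'$ and changes $f$ by at most $\eta$. By Lemma A.1(iii),

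$$\lambda(B')\le\eta.\tag{5}$$

*Comparing the two cells.* Let $K$ be the smallest box containing $B$ and $B'$, and put

$$A=\{y\in K:\ y_i=b_i\text{ for some }i\in S\}.$$

For $s\le r\le k$, define

$$K_r=A\cup\{y\in K:\ y\text{ differs from }b\text{ in at most }r\text{ coordinates}\}.$$

A point outside $A$ differs from $b$ on all of $S$, so $K_s=A\cup B$.

For $r>s$, the set $K_r$ is obtained from $K_{r-1}$ by adding those faces of $K$ at $b$ that are $T$-cells with $T\supset S$ and $|T|=r$. Each such face $F$ meets $K_{r-1}$ exactly in $\partial^-F$. Two of them meet inside $K_{r-1}$. Lemma A.1(ii) therefore gives

$$\lambda(K_r,K_{r-1})\le M_r .$$

The number of faces does not appear, which is why the final bound is independent of $d$.

Now apply Theorem 4.1 with baseline $b$. Fading moves each coordinate towards its value at $b$, so it preserves both $K$ and $K_k$. At time $k+1$ it maps $K$ into $K_k$. Lemma A.1(iii), with $\delta'\downarrow\delta$, gives $\lambda(K,K_k)\le(k+1)\delta$. By Lemma A.1(i),

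$$\lambda(K,A\cup B)\le E:=(k+1)\delta+\sum_{r=s+1}^kM_r .$$

Since $b'_S=b_S$, the set $A$ is unchanged when $b$ is replaced by $b'$. The same argument thus gives $\lambda(K,A\cup B')\le E$.

By Lemma A.1(ii), $\lambda(A\cup B,A)=\lambda(B)$ and $\lambda(A\cup B',A)=\lambda(B')$. Applying Lemma A.1(i) to the triples $A\subseteq A\cup B\subseteq K$ and $A\subseteq A\cup B'\subseteq K$, and then using (5), we obtain

$$\lambda(B)\le E+\lambda(K,A)\le2E+\lambda(B')\le2E+\eta .$$

*Solving the recursion.* Taking the supremum over $B$ yields

$$M_s\le\eta+2(k+1)\delta+2\sum_{r=s+1}^kM_r .$$

By downward induction from $s=k$, we get $M_s\le3^{k-s}\big(\eta+2(k+1)\delta\big)$. Together with (4), this proves the theorem. ∎

## B Omitted proofs for Section 5

We first show that a large value of a smooth function of few variables occupies a definite volume.

**Lemma B.1 (large values occupy volume).** *Let $a>0$.*

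*(i) Let $u$ be continuous on $[0,1]^s$, with $C^\gamma$ norm at most $2$ on every axis-parallel line. If $\|u\|_\infty\ge a$, then $|u|\ge ca$ on a set of Lebesgue measure at least $ca^{s/\gamma}$. Here $c=c(\gamma,s)\in(0,1/2]$.*

*(ii) Let $\beta>1$ and $\|u\|_{C^\beta}\le1$ on $[0,1]$. If $u$ varies by at least $a$, then $|u'|\ge ca$ on a set of measure at least $ca^{1/\beta}$. Here $c=c(\beta)>0$.*

*Proof.* (i) The case $s=0$ is trivial. For $s=1$ we use the Remez inequality: a polynomial $T$ of degree at most $r$ satisfies

$$\sup_I|T|\le(4|I|/|E|)^r\sup_E|T|$$

for every set $E$ of positive measure in an interval $I$.

Put $r=\lceil\gamma\rceil-1$ and $\rho=8^{-r}/2$. Choose $t_0$ with $|u(t_0)|\ge a$, and an interval $I\subseteq[0,1]$ of length $(\rho a/4)^{1/\gamma}$ containing $t_0$. The Taylor polynomial $T$ of degree $r$ at $t_0$ satisfies $|u-T|\le\rho a/2$ on $I$. Since $|T(t_0)|\ge a$, the Remez inequality forces $|T|\ge\rho a$ on at least half of $I$. On that set $|u|\ge\rho a/2$.

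For $s>1$, apply the case $s-1$ on a slice through a maximizer. Then apply the case $s=1$ on each perpendicular line through the resulting set, and use Fubini's theorem.

(ii) Let $D=\|u'\|_\infty\ge a$, and let $c_0=c(\beta-1,1)$. Let $p$ be the measure of $\{|u'|\ge c_0a\}$. Part (i) applied to $u'$ gives $p\ge c_0D^{1/(\beta-1)}$. Also $a\le\int|u'|\le a/2+pD$. Combining these gives $a/2\le c_0^{1-\beta}p^\beta$. ∎

We use the assumption on $\mathsf P$ in the following form. If $|S|\le k$ and a measurable set has Lebesgue measure at least $\mu$ in every $S$-fiber, then its probability is at least $\kappa\mu$.

### B.1 Proof for Theorem 5.1

*Part (a).* Write $a=a_j$, and note that $a\le1$. We may assume $a>C_0\delta$ for a large constant $C_0$. By Theorem 4.2, there is a set $S\ni j$ with $|S|\le k$ whose every fiber contains a $j$-line with variation at least $c_1a$.

Fix a fiber and write its points as $(t,z)$, where $t$ is coordinate $j$ and $z\in[0,1]^{S\setminus\{j\}}$. For some $t_1,t_2$, the function $z\mapsto f(t_1,z)-f(t_2,z)$ has supremum norm at least $c_1a$. By Lemma B.1(i), its absolute value is at least $c_2a$ on a set of measure at least $c_2a^{(|S|-1)/\beta}$.

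Apply Lemma B.1(ii) to the $j$-line at each such $z$. We find that $|\partial_jf|\ge c_3a$ on a subset of the fiber with measure at least $c_3a^{k/\beta}$. Choose $C_0\ge1/c_3$, so that $c_3a>\delta$. By (1), $|\partial_jf(X)|>\delta$ implies $j\in\mathcal N(X)$ almost surely. Therefore $p_j\ge\kappa c_3a^{k/\beta}$.

*Part (b).* Let $u\in\mathcal F(\mathcal N)$, and put $a=\|u\|_\infty\le1$. The function $F(x_0,x)=x_0u(x)$ on $[0,1]^{d+1}$ satisfies (2) with $k+1$ in place of $k$. Its feature $x_0$ has importance $a$.

By Theorem 4.2, there is $T\subseteq[d]$ with $|T|\le k$ such that every $T$-fiber contains a point with

$$|u|\ge3^{-k}a-2(k+2)\delta .$$

If $a>C_0\delta$, Lemma B.1(i) gives $\mathsf P(|u|\ge ca)\ge ca^{k/\beta}$. We conclude that

$$\|u\|_\infty\le C_0\delta\qquad\text{or}\qquad\|u\|_2^2\ge c\|u\|_\infty^{2+k/\beta}.\tag{6}$$

Taking $u=(\hat f-f)/2$ proves the claim. ∎

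### B.2 Proof for Theorem 5.2

*Upper bound.* Let $J=\bigcup_i\mathcal N(X_i)$, and suppose $x$ and $y$ agree on $J$. Fade $y$ towards the baseline $x$. The final point differs from $x$ in at most $k$ coordinates, all outside $J$. Changing these one at a time, and letting $\delta'\downarrow\delta$, gives

$$\mathrm{Mask}(f,g)\le(k+1)\delta+k\max_{j\notin J}a_j .$$

Put $p=(1+\beta)\log m/m$. Since $\sum_jp_j\le k$, at most $k/p$ features have $p_j\ge p$. The probability that $J$ misses one of them is at most $(k/p)e^{-mp}\le km^{-\beta}$. If none is missed, Theorem 5.1(a) bounds the masking error by $C(p^{\beta/k}+\delta)$. Otherwise the error is at most $2$. Taking expectations proves the bound.

*Lower bound, leak term.* Take $f(x)=\frac\delta d\sum_jx_j$ and $\mathcal N\equiv\emptyset$. At $x=0$, setting all discarded features to $1$ changes $f$ by at least $\delta/2$.

*Lower bound, sampling term.* Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and $\psi(1/2)=1$. Put

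$$q=\big\lceil(4km/\log m)^{1/k}\big\rceil,\qquad h=1/q,\qquad M=q^{k-1}.$$

For each $z\in\{0,\dots,q-1\}^{k-1}$, draw $j_z$ independently and uniformly from $\{k,\dots,d\}$. Define

$$f(x)=ch^\beta\sum_z\psi(x_{j_z}/h)\prod_{i<k}\psi(x_i/h-z_i).$$

The contexts

$$R_z=\{x:\ x_{j_z}<h,\ \lfloor x_i/h\rfloor=z_i\text{ for }i<k\}$$

are disjoint, and each has probability $h^k$. Annotate $R_z$ by $[k-1]\cup\{j_z\}$, and all other inputs by $\emptyset$. The leak is zero. On each axis-parallel line, $f$ is a sum of disjoint bumps of width $h$ and height at most $ch^\beta$. So $f\in\mathcal F(\mathcal N)$ when $c$ is small.

Call $z$ *unseen* if no sample lies in $R_z$. This has probability

$$\pi=(1-h^k)^m\ge e^{-2mh^k}\ge m^{-1/(2k)}.$$

Two given indices are both unseen with probability $(1-2h^k)^m\le\pi^2$. By Chebyshev's inequality, some index is unseen with probability at least $1-1/(M\pi)$. Since $k\ge2$, we have $M\ge q$, so this exceeds $3/4$ for large $m$.

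Let $x^z$ have coordinates $(z_i+\frac12)h$ for $i<k$, and all other coordinates equal to $1$. Condition on the sampled inputs, the learner's randomness, and all $j_{z'}$ with $z'\ne z$. Every value of $j_z$ that makes $z$ unseen produces the same data, and hence the same set $g(x^z)$. Thus

$$\Pr\big(z\text{ is unseen and }j_z\in g(x^z)\big)\le\frac{\sqrt d}{d-k+1}.$$

For large $m$ we have $M\le m$. Since $d\ge m^4$, the sum of these probabilities over $z$ is at most $1/4$.

With probability at least $1/2$, therefore, some $z$ has $j_z\notin g(x^z)$. Changing that coordinate of $x^z$ to $h/2$ changes $f$ from $0$ to $ch^\beta$. Hence some fixed choice of $(j_z)$ has expected masking error at least $ch^\beta/2$, which is of order $(\log m/m)^{\beta/k}$. The larger of the two lower bounds is at least half their sum. ∎

### B.3 Proof for Theorem 5.3

*Upper bound.* Put $h=n^{-1/(2\beta+k)}$. In (6), distinguish the cases $\|u\|_\infty\le h^\beta$ and $\|u\|_\infty>h^\beta$. This shows that every $u\in\mathcal F(\mathcal N)$ satisfies

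$$\|u\|_\infty\le R\|u\|_2+\epsilon,\qquad\text{where }R=Ch^{-k/2}\text{ and }\epsilon=C(h^\beta+\delta).$$

For a fixed $x$, it follows that

$$\sup_{u\in\mathcal F(\mathcal N)}\ \min_{\|W\|_2\le R}\big(u(x)-\mathbb E[W(X)u(X)]\big)\le\epsilon .$$

Kneser's minimax theorem allows the supremum and minimum to be exchanged when both sets are convex, the payoff is affine in each variable, and the minimizing set is compact with the payoff continuous on it. These conditions hold in the weak topology of $L^2(\mathsf P)$. Since the class is symmetric, we obtain $W_x$ with $\|W_x\|_2\le R$ and

$$\big|u(x)-\mathbb E[W_x(X)u(X)]\big|\le\epsilon\qquad\text{for all }u\in\mathcal F(\mathcal N).$$

To make the choice measurable, select $W_x$ only on a finite $h^\beta$-net of $Q$ in the $\ell_1$ norm, and use the nearest net point elsewhere. Members of the class are $1$-Lipschitz in $\ell_1$, so this adds at most $h^\beta$ to $\epsilon$.

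Define

$$\hat f(x)=\frac1n\sum_{i=1}^nY_iW_x(X_i).$$

Its bias is at most $\epsilon+h^\beta$. Since $\mathbb E[Y^2\mid X]\le2$, its variance is at most $2R^2/n\le Ch^{2\beta}$. This proves the upper bound.

*Lower bound.* Suppose $u\in\mathcal F(\mathcal N)$ and $n\|u\|_2^2\le1$. The laws of the data under $u$ and $-u$ have Kullback–Leibler divergence at most $2$. By Le Cam's two-point method, every estimator has squared error at least $c\,u(x)^2$ at $x$ under one of them.

Apply this at a maximizer of each of the functions

$$u_1(x)=ch^\beta\prod_{j\le k}\psi(x_j/h),\qquad u_2(x)=c\,\delta\,\psi\Big(\frac4d\sum_jx_j-3\Big).$$

For small $c$, both belong to $\mathcal F(\mathcal N)$ with $\mathcal N\equiv[k]$. In particular, $\sum_j|\partial_ju_2|\le4c\delta\|\psi'\|_\infty\le\delta$.

The first satisfies $\|u_1\|_2^2\le h^{2\beta+k}=1/n$. The second vanishes unless the average feature exceeds $3/4$, so Hoeffding's inequality gives $\|u_2\|_2^2\le e^{-d/8}\le1/n$. Their maxima are $ch^\beta$ and $c\delta$, which gives both terms of the lower bound. ∎
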